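\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\qh{\widehat{q}}
\def\fh{\widehat{f}}
\def\cP{\mathcal{P}}

\begin{document}
\title{A Short Proof of the Minimax Bounds \\ for Detectors with Estimated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detector that knows the signal density under each of two hypotheses may still have to learn their prior probabilities from $n$ training samples. Jiao, Zhang, and Nowak identified $n^{-(1+\alpha)/2}$ as the minimax rate of the excess risk under a margin assumption with exponent $\alpha$, and showed that the maximum likelihood estimate (MLE) of the prior attains this rate with or without labels. We give a short, self-contained proof. For the lower bound, the two densities form a binary erasure channel, so detection amounts to guessing the bias of a coin. For the upper bound, the excess risk is at most a constant times the $(1+\alpha)$-th power of the error in the prior, and concavity reduces each tail of that error to one likelihood comparison. A single Cauchy--Schwarz inequality completes both arguments. The constants are explicit, the bounds hold for every $n$, and the same proof gives minimax optimality with unlabeled data.
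\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} receiver may know its channel exactly without knowing how often each symbol is sent. It can then estimate the symbol frequencies from training data and use them to set the threshold of a likelihood ratio test. Jiao, Zhang, and Nowak~\cite{JZN} studied how quickly the error of this detector approaches the Bayes error. The purpose of this paper is to prove their rates by a shorter argument.

We begin with notation. A label $Y\in\{0,1\}$ has unknown prior $q=\P(Y=1)$, and given $Y=j$ the signal $X\in\mathbb{R}^d$ has a known density $p_j$. We ignore points at which both densities vanish. For $s\in[0,1]$, put
\[
p_s:=sp_1+(1-s)p_0,\qquad T:=\frac{p_0}{p_0+p_1}.
\]
Then $X$ has density $p_q$, and the regression function is $\eta:=qp_1/p_q$ wherever $p_q>0$. The likelihood ratio test designed for the prior $s$ is
\[
f_s(x):=\1_{\{sp_1(x)\geq(1-s)p_0(x)\}}=\1_{\{s\geq T(x)\}}.
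\]
Thus $T(x)$ is the prior at which the decision at $x$ switches.

Let $R(f)$ be the error probability of a detector $f:\mathbb{R}^d\to\{0,1\}$ under the true prior, and write $R(s):=R(f_s)$. We have $R(f)=q-\int f\,(qp_1-(1-q)p_0)$ and
\begin{equation}\label{eq.weight}
qp_1-(1-q)p_0=(q-T)(p_0+p_1)=(2\eta-1)p_q.
\end{equation}
Subtracting $R(f_q)$ gives the familiar formula (cf.~\cite{DGL})
\begin{equation}\label{eq.excess}
\begin{aligned}
R(f)-R(q)&=\int_{\{f\neq f_q\}}|q-T|\,(p_0+p_1)\\
&=\int_{\{f\neq f_q\}}|2\eta-1|\,p_q .
\end{aligned}
\end{equation}
The training data are $n\geq1$ independent copies of $(X,Y)$ (\emph{labeled}) or of $X$ (\emph{unlabeled}). The symbol $\fh$ denotes any detector constructed from the data and from $p_0,p_1$, and its \emph{excess risk} is $\E[R(\fh)]-R(q)$. Lower bounds over all $\fh$ apply in particular to detectors that plug in an estimate of $q$.

The problem has its roots in compound decision theory (see Hannan and Robbins~\cite{HR} and, for rates, Hannan and Van Ryzin~\cite{HVR}). The analysis in~\cite{JZN} uses the margin assumption of Tsybakov~\cite{Tsy}. Its upper bounds invoke a lemma of Audibert and Tsybakov~\cite[Lemma~3.1]{AT} and a general deviation theorem for the MLE due to Ibragimov and Has'minskii~\cite[Theorem~I.5.3]{IH}. Its lower bound uses densities with power-law profiles and passes through a distance between decision regions. Maity, Sun, and Banerjee~\cite{MSB} later obtained the term $n^{-(1+\alpha)/2}$, with and without labels, in a label shift model with unknown smooth densities. Their unlabeled upper bound is for a moment-matching estimator. Garg, Wu, Balakrishnan, and Lipton~\cite{Garg} analyzed the MLE under label shift through the Hessian of the likelihood.

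The ideas used here have precedents. The lower bound is Le Cam's two-point method, and inequality~\eqref{eq.lecam} is classical (see~\cite[Ch.~2]{TsyBook}). The closest construction is that of~\cite{MSB}, which also places $\eta$ near $1/2$ on a small set and away from $1/2$ elsewhere. The erasure channel is an extreme form of that design, with no smoothness to verify. Inequality~\eqref{eq.power} is a one-parameter form of the sup-norm comparison in~\cite[Sec.~5]{AT}. Concavity has been used to bound the tails of an MLE by, among others, Pinelis~\cite[Sec.~6.1]{Pin}. Our contribution is to reduce the whole theorem to these elementary steps, each of which we prove.

The main result is the rate $n^{-(1+\alpha)/2}$, stated in Theorems~\ref{thm.lower}, \ref{thm.upper}, and~\ref{thm.unlabeled}. Its proof consists of two short lemmas and one example, and quotes no result from the literature. For completeness we also recover the assumption-free and exponential bounds of~\cite{JZN} with their original constants. Theorems~1--6 below contain the theorems with the same numbers in~\cite{JZN}.

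Section~\ref{sec.general} treats labeled data without a margin assumption, and Section~\ref{sec.faster} adds that assumption. Section~\ref{sec.unlabeled} removes the labels, and Section~\ref{sec.final} compares the proofs.

\section{General Rates with Labeled Data}\label{sec.general}
Let $\cP$ be the class of all triples $(p_1,p_0,q)$. The MLE of $q$ is the mean $\overline{Y}$ of the training labels.

\subsection{Minimax Lower Bound}
\begin{thm}\label{thm.general-lower}
With labeled data,
\[
\inf_{\fh}\sup_{\cP}\big(\E[R(\fh)]-R(q)\big)\geq\tfrac18\,n^{-1/2}.
\]
\end{thm}
This follows from Theorem~\ref{thm.lower} below by setting $\alpha=v=0$ and $C_0=1$ and letting $\theta\downarrow0$.

\subsection{Upper Bound}
\begin{thm}\label{thm.general-upper}
For every triple in $\cP$,
\[
\E[R(\overline{Y})]-R(q)\leq\tfrac12\,n^{-1/2}.
\]
\end{thm}
\begin{IEEEproof}
The decisions $f_{\overline{Y}}(x)$ and $f_q(x)$ differ only if $\overline{Y}$ deviates from $q$ by at least $|q-T(x)|$ in the direction of $T(x)$. The positive and negative parts of $\overline{Y}-q$ have equal means, so Markov's inequality gives
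\[
|q-T(x)|\,\P\big(f_{\overline{Y}}(x)\neq f_q(x)\big)\leq\tfrac12\E|\overline{Y}-q|.
\]
The right side is at most $\frac12\sqrt{q(1-q)/n}\leq\frac14n^{-1/2}$. Integrate against $p_0+p_1$, which has mass $2$, and use~\eqref{eq.excess}.
\end{IEEEproof}

\section{Faster Rates with Labeled Data}\label{sec.faster}
As in~\cite{JZN}, fix $0<\theta<1/2$ and assume from now on that $q\in I:=[\theta,1-\theta]$. The \emph{trimmed MLE} $\qh$ maximizes the likelihood over $I$. With labeled data it is the point of $I$ nearest to $\overline{Y}$. Define
\[
L:=\frac{1}{4\theta(1-\theta)},\quad M(t):=\P\big(0<|\eta(X)-\tfrac12|\leq t\big).
\]
The first lemma bounds the cost of using a wrong prior. It does not involve the training data.

\begin{lemma}\label{lemma.cost}
Let $s\in I$ and $t=L|s-q|$. Wherever $T$ lies between $q$ and $s$, endpoints included, we have $|\eta-\frac12|\leq t$. Consequently,
\[
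R(s)-R(q)\leq 2t\,M(t).
\]
\end{lemma}
\begin{IEEEproof}
At such a point $T\in I$, so
\[
\frac{p_q}{p_0+p_1}=q(1-q)+T(1-T)+(q-T)^2\geq2\theta(1-\theta).
\]
Now~\eqref{eq.weight} gives $|\eta-\frac12|\leq L|q-T|\leq t$. The detectors $f_s$ and $f_q$ can differ only at these points, so the second claim follows from~\eqref{eq.excess}.
\end{IEEEproof}

The statistical part of the proof uses two measures of closeness.

\begin{defn}
For probability densities $g,g'$ with respect to a common measure, the {\bf total variation distance} and the {\bf affinity} are
\[
V(g,g'):=\tfrac12\int|g-g'|,\qquad \rho(g,g'):=\int\sqrt{gg'}.
\]
\end{defn}

Write $|g-g'|=|\sqrt g-\sqrt{g'}|\,(\sqrt g+\sqrt{g'})$. The Cauchy--Schwarz inequality then gives $4V^2\leq(2-2\rho)(2+2\rho)$, that is,
\begin{equation}\label{eq.lecam}
V^2+\rho^2\leq1.
\end{equation}
The lower bound uses~\eqref{eq.lecam} to control $V$, and the upper bound uses it to control $\rho$.

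\subsection{Polynomial Rates}
Fix $0\leq\alpha<\infty$ and $C_0>0$. The margin assumption is
\begin{equation}
M(t)\leq C_0t^{\alpha}\quad\text{for all }t>0.\tag{MA}
\end{equation}
Let $\cP_{\theta,\alpha}$ be the class of triples with $q\in I$ that satisfy (MA). Let $\cP_{\theta,\alpha,v}$ be the subclass with $V(p_1,p_0)\geq v$, so that $\cP_{\theta,\alpha,0}=\cP_{\theta,\alpha}$. Under (MA), Lemma~\ref{lemma.cost} gives
\begin{equation}\label{eq.power}
R(s)-R(q)\leq2C_0\big(L|s-q|\big)^{1+\alpha},\qquad s\in I.
\end{equation}

\begin{thm}\label{thm.lower}
Let $C_0\geq2^{\alpha}$ and $0\leq v<1$. With labeled data,
\[
\inf_{\fh}\sup_{\cP_{\theta,\alpha,v}}\big(\E[R(\fh)]-R(q)\big)\geq c_v\,n^{-(1+\alpha)/2},
\]
where $c_v:=\frac14(1-v)(\frac12-\theta)^{1+\alpha}$.
\end{thm}

Appendix~\ref{app.lower} contains the proof.

\begin{remark}\label{rem.constant}
The value of $C_0$ is left unspecified in~\cite{JZN}, and requiring $C_0\geq2^\alpha$ loses nothing. For $\alpha=0$ it says that (MA) is vacuous, which is how that case is understood in~\cite{JZN}. For $\alpha>0$ and $C_0<2^\alpha$, the minimax excess risk is exponentially small, so no polynomial lower bound can hold (see Appendix~\ref{app.constant}).
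\end{remark}

For the upper bound, by~\eqref{eq.power}, we need only one moment of $|\qh-q|$. The next lemma supplies it for both kinds of data.

\begin{lemma}\label{lemma.tail}
Let $g_0,g_1$ be probability densities with respect to a $\sigma$-finite measure, with $V(g_1,g_0)\geq v>0$, and put $g_s:=sg_1+(1-s)g_0$. Let $Z_1,\dots,Z_n$ be independent with density $g_q$, where $q\in I$. Then any measurable maximizer $\qh$ of $\prod_i g_s(Z_i)$ over $s\in I$ satisfies
\begin{align}
\P(|\qh-q|\geq h)&\leq2e^{-nv^2h^2/2},\label{eq.tail}\\
\E|\qh-q|^k&\leq2\,\Gamma\Big(1+\frac k2\Big)\Big(\frac{2}{nv^2}\Big)^{k/2}\label{eq.moment}
\end{align}
for all $h>0$ and $k>0$.
\end{lemma}

We prove this in Appendix~\ref{app.tail}.

\begin{thm}\label{thm.upper}
With labeled data, the trimmed MLE satisfies
\[
\sup_{\cP_{\theta,\alpha}}\big(\E[R(\qh)]-R(q)\big)\leq C\,n^{-(1+\alpha)/2},
\]
where $C:=4C_0\,\Gamma\big(\frac{3+\alpha}{2}\big)(\sqrt2L)^{1+\alpha}$.
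\end{thm}
\begin{IEEEproof}
Each label is drawn from a mixture of the point masses at $1$ and $0$, whose total variation distance is $1$. Put $s=\qh$ in~\eqref{eq.power}, take expectations, and apply~\eqref{eq.moment} with $Z_i=Y_i$, $v=1$, and $k=1+\alpha$.
\end{IEEEproof}

\subsection{Exponential Rates}
For $\alpha=\infty$, the margin assumption means that $M(c)=0$ for a fixed $c>0$. Denote the resulting class by $\cP_{\theta,\infty}$.

\begin{thm}\label{thm.exponential}
With labeled data, the trimmed MLE satisfies
\[
\sup_{\cP_{\theta,\infty}}\big(\E[R(\qh)]-R(q)\big)\leq2e^{-2nc^2/L^2}.
\]
\end{thm}
\begin{IEEEproof}
Here we argue as in~\cite{JZN}. The difference $R(\qh)-R(q)$ is at most $1$, and by Lemma~\ref{lemma.cost} it vanishes unless $|\qh-q|>c/L$. Since $|\qh-q|\leq|\overline{Y}-q|$, the claim follows from Hoeffding's inequality~\cite{Hoef}, which states that $\P(|\overline{Y}-q|\geq h)\leq2e^{-2nh^2}$ for $h>0$.
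\end{IEEEproof}

\section{Rates with Unlabeled Data}\label{sec.unlabeled}
Without labels, the trimmed MLE $\qh$ maximizes $\prod_i p_s(X_i)$ over $s\in I$. Following~\cite{JZN}, we assume that $V(p_1,p_0)\geq v>0$ (their $V_{\min}$).

\begin{thm}\label{thm.unlabeled}
Let $0\leq\alpha<\infty$ and $0<v\leq1$. With unlabeled data, the trimmed MLE satisfies
\[
\sup_{\cP_{\theta,\alpha,v}}\big(\E[R(\qh)]-R(q)\big)\leq C\,(nv^2)^{-(1+\alpha)/2},
\]
with $C$ as in Theorem~\ref{thm.upper}. If $C_0\geq2^\alpha$ and $v<1$, then also
\[
\inf_{\fh}\sup_{\cP_{\theta,\alpha,v}}\big(\E[R(\fh)]-R(q)\big)\geq c_v\,n^{-(1+\alpha)/2}.
\]
\end{thm}
\begin{IEEEproof}
For the upper bound, combine~\eqref{eq.power} with~\eqref{eq.moment}, taking $Z_i=X_i$, $g_j=p_j$, and $k=1+\alpha$. The lower bound follows from Theorem~\ref{thm.lower}, which covers detectors that ignore the labels.
\end{IEEEproof}

\begin{remark}
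If $v=1$, the two densities are mutually singular and detection is error-free. This is why the lower bound excludes that value.
\end{remark}

\begin{remark}\label{rem.separation}
The assumption $v>0$ cannot be dropped in general. Take $p_0=p_1$ and $q\in\{\theta,1-\theta\}$. Then $\eta\equiv q$, and both triples satisfy (MA) if $C_0\geq(\frac12-\theta)^{-\alpha}$. The unlabeled data have the same law in both cases. By~\eqref{eq.excess}, the two excess risks of any detector therefore sum to $1-2\theta$ for every $n$.
\end{remark}

\section{Final Remarks}\label{sec.final}
Table~\ref{table.compare} lists the steps that have been replaced. The upper bound is shorter because every decision depends on the same scalar $\qh$, which maximizes a concave function. The lower bound is shorter because, on an erasure channel, the only question is how to decode an erasure.

\begin{table}[ht]
\caption{Comparison of the Two Proofs}
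\label{table.compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\linewidth}|p{0.38\linewidth}|p{0.26\linewidth}}
\hline\hline
Step & Proof in~\cite{JZN} & Present proof\\
\hline
From prior to risk & Lipschitz lemma and \cite[Lemma~3.1]{AT} & Lemma~\ref{lemma.cost} and one moment\\
Tail of the MLE & Hoeffding with labels; \cite[Theorem~I.5.3]{IH} and a $\chi^2$ bound without & Concavity and~\eqref{eq.lecam} in both cases\\
Hard instance & Power-law densities & Erasure channel\\
From testing to risk & Kullback--Leibler bound, distance between regions, and \cite[Proposition~1]{Tsy} & \eqref{eq.excess} and~\eqref{eq.lecam}\\
\hline
\end{tabular}
\end{table}

The erasure channel also keeps the margin constant fixed. In Appendix~A of the arXiv version of~\cite{JZN}, the hypotheses have margin constant $C_\eta=c_1^{-\alpha}$, where $c_1\to0$ as $n\to\infty$, and the final constant $c'$ is proportional to $c_1$. As written, that argument therefore does not give a constant independent of $n$. Theorem~\ref{thm.lower} confirms the stated rate within one fixed class.

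Two questions about unlabeled data are raised at the end of~\cite{JZN}: whether the rate is minimax-optimal, and whether the assumption on $V(p_1,p_0)$ can be removed. Theorem~\ref{thm.unlabeled} answers the first affirmatively, in agreement with the result of~\cite{MSB} for their model. Remark~\ref{rem.separation} answers the second negatively.

\appendices
\section{Proof of Theorem~\ref{thm.lower}}\label{app.lower}
Set
\[
\delta:=\frac{\frac12-\theta}{\sqrt n},\qquad \epsilon:=(1-v)\delta^{\alpha},\qquad q_\pm:=\frac{1\pm\delta}{2}\in I.
\]
Choose disjoint unit cubes $A_0,A_1,B\subset\mathbb{R}^d$ and let
\[
p_j:=(1-\epsilon)\1_{A_j}+\epsilon\1_B,\qquad j=0,1.
\]
The signal reveals the label unless it falls in the erasure set $B$, which has probability $\epsilon$.

Both triples $(p_1,p_0,q_\pm)$ belong to $\cP_{\theta,\alpha,v}$. Indeed, $V(p_1,p_0)=1-\epsilon\geq v$. Moreover, $|2\eta-1|$ equals $\delta$ on $B$ and $1$ almost surely off $B$. Hence $M(t)$ is $0$ for $2t<\delta$, is $\epsilon\leq\delta^\alpha$ for $\delta\leq2t<1$, and is $1$ for $2t\geq1$. In each case $M(t)\leq(2t)^\alpha\leq C_0t^\alpha$.

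Let $P_\pm$ be the laws of the labeled sample under the two priors. The affinity for one labeled observation is $2\sqrt{q_+q_-}=\sqrt{1-\delta^2}$, and affinities multiply over independent observations. By~\eqref{eq.lecam},
\[
V(P_+,P_-)^2\leq1-(1-\delta^2)^n\leq n\delta^2\leq\tfrac14.
\]

Given a detector $\fh$, let $\phi:=\int_B\fh(x)\,dx\in[0,1]$. This is the same function of the sample for both triples, because they share $p_0$ and $p_1$. The Bayes decision on $B$ is $1$ under $q_+$ and $0$ under $q_-$. By~\eqref{eq.excess}, the two excess risks therefore sum to at least
\[
\epsilon\delta\big(\E_+[1-\phi]+\E_-[\phi]\big)\geq\epsilon\delta\big(1-V(P_+,P_-)\big)\geq\frac{\epsilon\delta}{2}.
\]
One of them is at least $\epsilon\delta/4=c_v\,n^{-(1+\alpha)/2}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lemma.tail}}\label{app.tail}
Almost surely, $\ell(s):=\sum_i\log g_s(Z_i)$ is finite and concave on $I$. Let $s=q+h$. If $s\notin I$, then $\qh\geq s$ is impossible, so suppose that $s\in I$. On the event $\qh\geq s$, the point $s$ lies between $q$ and $\qh$, and concavity gives
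\[
\ell(s)\geq\min\{\ell(q),\ell(\qh)\}=\ell(q).
\]
Since $g_s-g_q=h(g_1-g_0)$, we have $V(g_s,g_q)\geq hv$. Markov's inequality and~\eqref{eq.lecam} now yield
\begin{align*}
\P(\qh\geq s)&\leq\E\,e^{(\ell(s)-\ell(q))/2}=\rho(g_s,g_q)^n\\
&\leq(1-h^2v^2)^{n/2}\leq e^{-nv^2h^2/2}.
\end{align*}
The same argument with $s=q-h$ bounds $\P(\qh\leq q-h)$, which proves~\eqref{eq.tail}. Integrating~\eqref{eq.tail} against $kh^{k-1}\,dh$ proves~\eqref{eq.moment}, because
\[
\int_0^\infty kh^{k-1}e^{-ah^2}\,dh=\Gamma(1+k/2)\,a^{-k/2}
\]
for every $a>0$.\hfill$\blacksquare$

\section{Proof of Remark~\ref{rem.constant}}\label{app.constant}
This appendix shows that the range of $C_0$ in Theorem~\ref{thm.lower} cannot be enlarged when $\alpha>0$. None of the theorems depends on it.

Suppose that $\alpha>0$ and $m:=1-C_02^{-\alpha}>0$. Fix $p_0,p_1$, and let $S$ be the set of priors $s$ with $(p_1,p_0,s)\in\cP_{\theta,\alpha}$. Under the prior $s$, the regression function equals $1/2$ exactly on $\{T=s\}$. For $s\in S$, (MA) at $t=1/2$ thus gives $\int_{\{T=s\}}p_s\geq m$.

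Now let the true prior be $q\in S$, and let $s\in S$ differ from $q$. Since $p_q\geq\theta p_s$, the set $\{T=s\}$ has probability at least $\theta m$. On that set $0<|\eta-\frac12|\leq L|s-q|$, by~\eqref{eq.weight} and Lemma~\ref{lemma.cost}. Hence (MA) forces
\[
|s-q|\geq\Delta:=L^{-1}(\theta m/C_0)^{1/\alpha}.
\]
So $S$ is finite, and it is determined by the known densities. Rounding the labeled trimmed MLE to the nearest point of $S$ returns $q$ unless $|\qh-q|\geq\Delta/2$. By~\eqref{eq.tail}, the resulting detector has excess risk at most $2e^{-n\Delta^2/8}$, uniformly over $\cP_{\theta,\alpha}$.\hfill$\blacksquare$

\end{document}
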